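\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\subseteq}
\DeclareMathOperator{\co}{co}

\title{On the convexity of approximate fixed point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In 1981, Bruck proved that, in uniformly convex Banach spaces, convex combinations of approximate fixed points of a nonexpansive mapping are approximate fixed points, uniformly in the number of terms. We show that, in a CAT(0) space of diameter one, $k$ rounds of convex combinations turn $\delta$-fixed points into $6\delta^{1/(k+1)}$-fixed points, and that this is optimal up to an absolute constant for all $k$ and $\delta$. We prove an upper bound of the same kind in uniformly convex hyperbolic spaces. Back in Banach spaces with a modulus of convexity of power type, this yields quasi-polynomial bounds for Bruck's theorem and for the asymptotic regularity of Ces\`aro means.
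\end{abstract}

\section{Introduction}

In 1981, Bruck \cite{Bru81} proved that the convexity of the fixed point set of a nonexpansive mapping is stable. Call $x$ a \emph{$\delta$-fixed point} of $T$ if $T$ moves it by at most $\delta$. On a bounded closed convex subset of a uniformly convex Banach space, every $\eps>0$ has a $\delta>0$ such that all convex combinations of $\delta$-fixed points are $\eps$-fixed. The theorem is a basic tool of nonlinear ergodic theory, and Freund and Kohlenbach \cite{FreKoh21,FreKoh22} have made it quantitative.

The natural nonlinear setting for such a statement is that of the $UCW$-hyperbolic spaces of Leu\c stean \cite{Leu07,Leu10}, which include the CAT(0) spaces. In his study of the squared distance in these spaces, Sipo\c s \cite[Proposition 2.4]{Sip25} proved a quantitative version of it for combinations of \emph{two} points. In a geodesic space, further points can only be brought in by joining points that have already been constructed. We therefore ask: \emph{how far can $T$ move a point obtained from $\delta$-fixed points by $k$ rounds of convex combinations?}

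In a Hilbert space the answer is of order $\delta^{1/2}$, whatever $k\geq1$ is. In a CAT(0) space, iterating the best two-point estimate gives only $\delta^{1/2^k}$. The necessary definitions, and these earlier results, are collected in Section~\ref{sec:prelim}.

Our main result, in Section~\ref{sec:main}, is that neither exponent is the right one. Over CAT(0) spaces of diameter at most $1$, the worst possible displacement lies between
$$\frac1{44}\,\delta^{1/(k+1)}\qquad\text{and}\qquad 6\,\delta^{1/(k+1)}$$
for all $k\geq1$ and $\delta\in(0,1]$. One space and one mapping give the lower bound for all $k$ and $\delta$. For successive combinations of $n$ points, the optimal exponent is $1/n$. In a complete $UCW$-hyperbolic space we obtain an explicit bound in terms of the modulus of uniform convexity, which has exponent $1/(k(p-1)+1)$ for a modulus of power type $p$.

The upper bounds come from following the resolvents of $T$ instead of $T$ itself. The midpoint of two $\delta$-fixed points may be only $O(\sqrt\delta)$-fixed, but it lies within $\rho$ of a point which is $O(\delta/\rho)$-fixed. If one continues from that point, each round costs a factor $1/\rho$ instead of a square root. To get constants independent of $k$, we arrange for the errors of all rounds to be absorbed by the uniform convexity of one squared distance.

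Two sections of applications follow. Section~\ref{sec:hulls} shows that Bruck's theorem fails in CAT(0) spaces, whereas in Banach spaces with a modulus of power type it holds with $\delta=\exp(-O(\log^2(1/\eps)))$. The modulus obtained in \cite{FreKoh21} is doubly exponentially small in a power of $1/\eps$. Section~\ref{sec:cesaro} deduces a quasi-polynomial rate of asymptotic regularity for Ces\`aro means in those Banach spaces.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear spaces}

\begin{definition}[\cite{Koh05}]
Let $(X,d)$ be a metric space and $W:X^2\times[0,1]\to X$, and write $(1-t)x+ty$ for $W(x,y,t)$. We call $X$ a {\bf $W$-hyperbolic space} if, for all $x,y,u,v\in X$ and $s,t\in[0,1]$,
\begin{enumerate}[(W1)]
\item $d(u,(1-t)x+ty)\leq(1-t)d(u,x)+td(u,y)$;
\item $d((1-s)x+sy,(1-t)x+ty)=|s-t|d(x,y)$;
\item $W(x,y,t)=W(y,x,1-t)$;
\item $d((1-t)x+ty,(1-t)u+tv)\leq(1-t)d(x,u)+td(y,v)$.
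\end{enumerate}
\end{definition}

\begin{definition}[\cite{Leu07,Leu10}]
A $W$-hyperbolic space $X$ is {\bf $UCW$-hyperbolic with modulus} $\eta:(0,\infty)\times(0,2]\to(0,1]$ if $\eta$ is nonincreasing in its first argument and
$$d\left(\frac{x+y}2,a\right)\leq(1-\eta(r,s))r$$
whenever $d(x,a)\leq r$, $d(y,a)\leq r$ and $d(x,y)\geq sr$. The modulus is {\bf of power type $p$} if $\eta(r,s)=cs^p$ for some $c>0$.
\end{definition}

Geodesics in these spaces are unique \cite[Proposition 5]{Leu07}. Examples are the convex subsets of uniformly convex normed spaces, and the CAT(0) spaces, for which one may take $\eta(r,s)=s^2/8$. We shall use two standard inequalities of CAT(0) spaces (see \cite[Section 2]{Stu03}):
\begin{align}
d^2((1-t)x+ty,a)&\leq(1-t)d^2(x,a)+td^2(y,a)-t(1-t)d^2(x,y),\label{cn}\\
d^2(x,v)+d^2(y,u)&\leq d^2(x,u)+d^2(y,v)+2d(x,y)d(u,v).\label{cs}
\end{align}

For a subset $A$ of a $W$-hyperbolic space, put
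$$\co^0(A):=A,\qquad\co^{k+1}(A):=\{(1-t)x+ty\mid x,y\in\co^k(A),\ t\in[0,1]\}.$$
These sets increase, and their union is the convex hull $\co(A)$. By $(W1)$, they all have the same diameter as $A$.

\subsection{Nonexpansive mappings}

Let $T:X\to X$ be nonexpansive, i.e.\ $1$-Lipschitz, and put $F_\delta(T):=\{x\in X\mid d(x,Tx)\leq\delta\}$. For all $z,w\in X$,
\begin{equation}\label{lip}
d(z,Tz)\leq d(w,Tw)+2d(z,w).
\end{equation}
Suppose that $X$ is a complete $W$-hyperbolic space. By $(W4)$ and the contraction principle, for each $\lambda>0$ and $x\in X$ there is a unique point $J_\lambda x$ with
$$J_\lambda x=\frac1{1+\lambda}x+\frac\lambda{1+\lambda}TJ_\lambda x.$$
The mappings $J_\lambda$ are the \emph{resolvents} of $T$. The next two propositions are known, and we include their short proofs.

\begin{proposition}\label{res}
Each $J_\lambda$ is nonexpansive and, for all $x\in X$,
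$$d(x,J_\lambda x)=\lambda d(J_\lambda x,TJ_\lambda x)\leq\lambda d(x,Tx).$$
\end{proposition}

\begin{proof}
Put $t:=\lambda/(1+\lambda)$. By $(W4)$, $d(J_\lambda x,J_\lambda y)\leq(1-t)d(x,y)+td(J_\lambda x,J_\lambda y)$, so $J_\lambda$ is nonexpansive. The equality follows from $(W2)$. Finally,
$$d(x,J_\lambda x)=td(x,TJ_\lambda x)\leq td(x,Tx)+td(x,J_\lambda x),$$
which gives the inequality.
\end{proof}

The second one says that the resolvents are `jointly $(P_2)$' in the sense of Leu\c stean, Nicolae and Sipo\c s \cite{LeuNicSip18}.

\begin{proposition}\label{p2}
Let $X$ be a complete CAT(0) space, $x,z\in X$ and $\lambda,\mu>0$. Put $u:=J_\lambda x$ and $w:=J_\mu z$. Then
$$(\lambda+\mu)d^2(u,w)+\mu d^2(x,u)+\lambda d^2(z,w)\leq\mu d^2(x,w)+\lambda d^2(z,u).$$
\end{proposition}

\begin{proof}
For $0<s<\min(\lambda,\mu)$, put $x_s:=(1-\frac s\lambda)u+\frac s\lambda x$ and $z_s:=(1-\frac s\mu)w+\frac s\mu z$. The point $u$ lies on the geodesic from $x_s$ to $Tu$, and $d(x_s,u)=sd(u,Tu)$, so $u=J_sx_s$. Likewise $w=J_sz_s$. Using the nonexpansiveness of $J_s$, and then \eqref{cn} in each argument, we get
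\begin{align*}
d^2(u,w)\leq d^2(x_s,z_s)\leq d^2(u,w)&+\frac s\lambda\left(d^2(x,w)-d^2(u,w)-d^2(x,u)\right)\\
&+\frac s\mu\left(d^2(z,u)-d^2(u,w)-d^2(z,w)\right)+O(s^2).
\end{align*}
Cancel $d^2(u,w)$, multiply by $\lambda\mu/s$ and let $s\to0$.
\end{proof}

\subsection{On the convexity of approximate fixed point sets}

Bruck's theorem states that, if $C$ is a bounded closed convex subset of a uniformly convex Banach space, then for each $\eps>0$ there is a $\delta>0$ with $\co(F_\delta(T))\se F_\eps(T)$ for every nonexpansive $T:C\to C$. In a Hilbert space, if $C$ has diameter at most $b$ and $z=\sum_it_ix_i$ is a convex combination of $\delta$-fixed points, one has simply
$$\|z-Tz\|^2=\sum_it_i\left(\|Tz-x_i\|^2-\|z-x_i\|^2\right)\leq2b\delta+\delta^2.$$
In general, the proof iterates a two-point estimate from \cite{Bru79}, a number of times which is polynomial in $b/\eps$. This is the source of the doubly exponential modulus in \cite[Definitions 2.4 and 2.7]{FreKoh21}, which also serves for a stronger inequality that we do not treat here.

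In a $UCW$-hyperbolic space with modulus $\eta$, Sipo\c s \cite[Proposition 2.4]{Sip25} shows that the geodesic between two $\delta$-fixed points at distance at most $b$ consists of $\eps$-fixed points, where
$$\delta=\min\left(\frac\eps2,b,\frac{\eps^2}{16b}\eta\left(2b,\min\left(\frac\eps{2b},2\right)\right)\right).$$
For a modulus of power type $p$, iteration bounds the displacement on $\co^k$ by a multiple of $\delta^{1/(p+2)^k}$. Proposition~\ref{two} below would improve this to $\delta^{1/p^k}$, but the exponent would still be exponentially small in $k$.

\section{Main results}\label{sec:main}

\subsection{CAT(0) spaces}

The function $x\mapsto d^2(x,J_\lambda x)$ need not be convex. The following proposition shows that it becomes almost convex if $\lambda$ is allowed to decrease on passing from the endpoints to the interior.

\begin{proposition}\label{key}
Let $X$ be a complete CAT(0) space and $T:X\to X$ be nonexpansive. Let $\mu>0$, $Q>1$, $x,y\in X$, $t\in[0,1]$ and $z:=(1-t)x+ty$. Then
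$$d^2(z,J_\mu z)\leq(1-t)d^2(x,J_{Q\mu}x)+td^2(y,J_{Q\mu}y)+\frac{t(1-t)}{Q(Q-1)}d^2(x,y).$$
\end{proposition}

\begin{proof}
Put $u:=J_{Q\mu}x$, $v:=J_{Q\mu}y$ and $w:=J_\mu z$. By Proposition~\ref{p2},
$$(Q+1)d^2(u,w)+d^2(x,u)+Qd^2(z,w)\leq d^2(x,w)+Qd^2(z,u).$$
By \eqref{cs} and the inequality $2d(x,z)d(u,w)\leq d^2(x,z)+d^2(u,w)$,
$$d^2(x,w)+d^2(z,u)\leq d^2(x,u)+d^2(z,w)+d^2(x,z)+d^2(u,w).$$
Adding these, we get the first inequality below, and the second follows in the same way:
\begin{equation}\label{pair}
\begin{aligned}
(Q-1)d^2(z,w)&\leq(Q-1)d^2(z,u)+d^2(x,z)-Qd^2(u,w),\\
(Q-1)d^2(z,w)&\leq(Q-1)d^2(z,v)+d^2(y,z)-Qd^2(v,w).
\end{aligned}
\end{equation}
We average them with weights $1-t$ and $t$. Put
$$\theta:=t(1-t),\quad\ell:=d(x,y),\quad m:=d(u,v),\quad E:=(1-t)d^2(x,u)+td^2(y,v).$$
We have that $(1-t)d^2(x,z)+td^2(y,z)=\theta\ell^2$. Since the left-hand side of \eqref{cn} is non-negative, $(1-t)d^2(u,w)+td^2(v,w)\geq\theta m^2$. Using \eqref{cn} and then \eqref{cs},
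\begin{align*}
(1-t)d^2(z,u)+td^2(z,v)&\leq(1-t)^2d^2(x,u)+t^2d^2(y,v)+\theta\left(d^2(y,u)+d^2(x,v)\right)-\theta\ell^2\\
&\leq E+\theta(2\ell m-\ell^2).
\end{align*}
Thus \eqref{pair} gives
\begin{align*}
(Q-1)\left(d^2(z,w)-E\right)&\leq\theta\left((Q-1)(2\ell m-\ell^2)+\ell^2-Qm^2\right)\\
&=\theta\left(\frac{\ell^2}Q-Q\left(m-\frac{Q-1}Q\ell\right)^2\right)\leq\frac{\theta\ell^2}Q.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{upper}
Let $X$ be a CAT(0) space and $T:X\to X$ be nonexpansive. Let $0<\delta\leq b$ and let $A\se F_\delta(T)$ have diameter at most $b$. Then, for all $k\in\N$ and $z\in\co^k(A)$,
$$d(z,Tz)\leq6b\left(\frac\delta b\right)^{1/(k+1)}.$$
\end{theorem}

\begin{proof}
We may assume that $X$ is complete, since its completion is a CAT(0) space to which $T$ extends. Fix $a\in A$ and put $Q:=(b/\delta)^{1/(k+1)}$, so $Q^k\delta=b/Q$. If $Q<2$, then \eqref{lip} gives $d(z,Tz)\leq\delta+2b\leq6b/Q$. Assume, then, that $Q\geq2$ and put, for $\lambda>0$ and $x\in X$,
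$$\Psi_\lambda(x):=d^2(x,J_\lambda x)+\frac{d^2(x,a)}{Q(Q-1)}.$$
The last term of \eqref{cn} cancels the last term in Proposition~\ref{key}, so, for all $\mu>0$, $x,y\in X$ and $t\in[0,1]$,
$$\Psi_\mu((1-t)x+ty)\leq(1-t)\Psi_{Q\mu}(x)+t\Psi_{Q\mu}(y).$$
Applying this $k$ times, and then Proposition~\ref{res}, we obtain
$$d^2(z,J_1z)\leq\Psi_1(z)\leq\sup_{x\in A}\Psi_{Q^k}(x)\leq Q^{2k}\delta^2+\frac{b^2}{Q(Q-1)}\leq\frac{3b^2}{Q^2}.$$
By \eqref{lip} and Proposition~\ref{res}, $d(z,Tz)\leq3d(z,J_1z)\leq3\sqrt3\,b/Q\leq6b/Q$.
\end{proof}

\subsection{Optimality}

Our example lives in the Euclidean cone over a tree. Repeated midpoints in such cones, each costing a cosine factor in the radius, were used to build pathological convex sets by Monod \cite{Mon16} and by Lytchak and Petrunin \cite{LytPet21}; see also \cite{Goo26,Lyt26}. What we add is the mapping, whose displacement loses exactly one order of vanishing at each round.

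\begin{theorem}\label{lower}
There are a complete CAT(0) space $X$ of diameter at most $1$, which is a union of countably many flat sectors, and a nonexpansive $T:X\to X$ with the following property. For all $k\geq1$ and $\delta\in(0,1]$, there is a $z\in\co^k(F_\delta(T))$ such that
$$d(z,Tz)\geq\frac1{44}\,\delta^{1/(k+1)}.$$
\end{theorem}

\begin{proof}
{\bf Step I.} The space.

For $k\geq1$, let $\Gamma_k$ be the full rooted binary tree of height $k$, with all edges of length $\alpha_k:=\arctan\sqrt{2/k}$. Let $\Gamma$ be the metric tree obtained by identifying the roots of all the $\Gamma_k$, and let $Z$ be the Euclidean cone over $\Gamma$, with tip $o$. Since $\Gamma$ is a complete CAT(1) space, $Z$ is a complete CAT(0) space \cite[I.5.9 and II.3.14]{BriHae99}. Every vertex of $\Gamma$ determines a ray of $Z$. By the \emph{radius} of a point we mean its distance to $o$.

Let $v$ be a vertex of $\Gamma_k$ of depth $i<k$, the root having depth $0$. The two edges from $v$ to its children in $\Gamma_k$ form a geodesic of length $2\alpha_k<\pi$. The cone over this geodesic is isometric to the Euclidean sector
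$$S:=\{(p,q)\in\R^2\mid|p|\leq q\tan\alpha_k\},$$
whose axis $p=0$ is the ray of $v$ and whose boundary rays are those of the children. These sectors cover $Z$, and two of them meet only in $o$ or in the ray of a vertex. For $0\leq i\leq k$, put $R_{k,i}:=(\cos\alpha_k)^{-i}$. We have that
$$1\leq R_{k,i}\leq(1+2/k)^{k/2}\leq e.$$

{\bf Step II.} The radial profiles.

Define $g_{k,i}:\R\to\R$, for $0\leq i\leq k$, by
$$g_{k,0}(\sigma):=\max(\sigma,0),\qquad g_{k,i+1}(\sigma):=\int_0^\infty g_{k,i}\left(\sigma-\frac sk\right)e^{-s}\,ds.$$
Being averages of translates, all these functions are nondecreasing and convex, and they vanish on $(-\infty,0]$. For $\sigma\geq0$,
$$g_{k,i+1}(\sigma)=k\int_0^\sigma g_{k,i}(s)e^{-k(\sigma-s)}\,ds.$$
Hence $g_{k,i+1}$ is $C^1$ on $\R$ and smooth on $[0,\infty)$, and
\begin{equation}\label{ode}
g_{k,i}=g_{k,i+1}+\frac1kg_{k,i+1}'.
\end{equation}
The same formula shows, by induction, that $g_{k,i}(\sigma)\leq k^i\sigma^{i+1}/(i+1)!$ for $\sigma\geq0$. In particular,
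\begin{equation}\label{small}
g_{k,k}(\sigma)\leq e^k\sigma^{k+1}\qquad(\sigma\geq0).
\end{equation}
On the ray of a vertex of $\Gamma_k$ of depth $i$, let $\Phi$ be the increasing bijection which fixes $o$ and acts on radii by
\begin{equation}\label{ray}
r\mapsto r\left(1+g_{k,i}\left(\log\frac r{R_{k,i}}\right)\right).
\end{equation}
On the ray of the root, this does not depend on $k$.

{\bf Step III.} The mapping.

Fix a sector $S$ as in Step I. Put $g:=g_{k,i+1}$, $h(q):=g(\log(q/R_{k,i}))$ for $q>0$, and $h(0):=0$. For $(p,q)\in S$, put
$$\omega(p,q):=\frac{q^2}k-\frac{p^2}2,\qquad V(p,q):=\big(ph(q),\ qh(q)+\omega(p,q)h'(q)\big),\qquad\Phi:=\mathrm{id}+V.$$
Since $\tan^2\alpha_k=2/k$, we have $0\leq\omega\leq q^2/k$ on $S$, and $\omega=0$ on the boundary rays. A point of radius $r$ on a boundary ray has $q/R_{k,i}=r/R_{k,i+1}$, so $\Phi$ agrees there with \eqref{ray} for depth $i+1$. On the axis, $\Phi$ multiplies the radius by $1+h(q)+qh'(q)/k$, so, by \eqref{ode}, it agrees with \eqref{ray} for depth $i$.

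We claim that $\Phi$ is a bijection of $S$ with a nonexpansive inverse. Its first coordinate is $(1+h(q))p$ and its second is at least $(1+h(q))q$, so $\Phi(S)\se S$.

The field $V$ is continuous, vanishes for $q\leq R_{k,i}$ and is smooth for $q\geq R_{k,i}$. In the latter region, its Jacobian matrix is
$$\begin{pmatrix}h&ph'\\-ph'&h+qh'+\frac2kqh'+\omega h''\end{pmatrix}.$$
As $g$ is convex, $q^2h''=g''-g'\geq-g'=-qh'$, where $g'$ and $g''$ are evaluated at $\log(q/R_{k,i})$. It follows that $\omega h''\geq-qh'/k$. Thus the symmetric part of the matrix is diagonal, with non-negative entries. Integrating along segments, we get $\langle V(\xi)-V(\xi'),\xi-\xi'\rangle\geq0$, and hence $|\Phi(\xi)-\Phi(\xi')|\geq|\xi-\xi'|$, for all $\xi,\xi'\in S$.

For surjectivity, let $(p_1,q_1)\in S$ and choose $q_0\geq0$ with $q_0(1+h(q_0))\tan\alpha_k=|p_1|$. For $q\geq q_0$, the point $(p_1/(1+h(q)),q)$ lies in $S$, and its image has first coordinate $p_1$. The second coordinate of the image is continuous in $q$, equals $|p_1|/\tan\alpha_k\leq q_1$ at $q=q_0$, and tends to infinity. It therefore takes the value $q_1$, which proves the claim.

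Define $T:=\Phi^{-1}$ on each sector. On the ray of a vertex, $T$ is the inverse of \eqref{ray}, so these definitions agree and give a mapping $T:Z\to Z$. Every geodesic of $Z$ splits into finitely many segments, each contained in a sector, so $T$ is nonexpansive. Since $To=o$, it preserves the closed ball $X$ of radius $4$ around $o$, which is a complete CAT(0) space.

{\bf Step IV.} The points.

Let $0<\sigma\leq1/e$. Let $z_\sigma$ be the point of radius $e^\sigma$ on the ray of the root. Let $A_{k,\sigma}$ consist of the points of radius $R_{k,k}e^\sigma\leq e^{1+1/e}<4$ on the rays of the leaves of $\Gamma_k$. In a sector as above, the midpoint of the two boundary points of radius $R_{k,i+1}e^\sigma$ is the point of radius $R_{k,i}e^\sigma$ on the axis. Hence
$$z_\sigma\in\co^k(A_{k,\sigma})\qquad\text{for all }k\geq1.$$
If $x\in A_{k,\sigma}$, then $Tx$ lies on the same ray, at some radius $r\leq R_{k,k}e^\sigma$. By \eqref{ray} and \eqref{small},
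$$d(x,Tx)=r\,g_{k,k}\left(\log\frac r{R_{k,k}}\right)\leq4e^k\sigma^{k+1}.$$
The point $Tz_\sigma$ has radius $e^s$, where $s>0$ satisfies $e^s(1+s)=e^\sigma$. Since $1+s\leq e^s$, we have $s\geq\sigma/2$, and $d(z_\sigma,Tz_\sigma)=se^s\geq\sigma/2$.

Finally, divide the metric of $X$ by $8$. The diameter becomes at most $1$, and
\begin{equation}\label{final}
A_{k,\sigma}\se F_{(e\sigma)^{k+1}}(T),\qquad d(z_\sigma,Tz_\sigma)\geq\frac\sigma{16}.
\end{equation}
Take $\sigma:=\delta^{1/(k+1)}/e$ and note that $16e<44$.
\end{proof}

This construction uses $2^k$ points, but $k+1$ are enough if we let the constant depend on $k$. We call $z_n$ a \emph{successive combination} of $x_1,\ldots,x_n$ if $z_1=x_1$ and, for $1\leq j<n$, the point $z_{j+1}$ lies on the geodesic from $z_j$ to $x_{j+1}$.

\begin{corollary}
Let $n\geq2$ and $\delta\in(0,1]$. In a CAT(0) space of diameter at most $1$, every successive combination of $n$ points which are $\delta$-fixed for a nonexpansive mapping is $6\delta^{1/n}$-fixed. The mapping of Theorem~\ref{lower} moves some successive combination of one $\delta$-fixed point and $n-1$ fixed points by at least $2^{-n}\delta^{1/n}/44$.
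\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{upper} with $k:=n-1$. For the second, put $\sigma:=\delta^{1/n}/e$ and measure radii before the rescaling. Let $v_1,\ldots,v_n$ be a path in $\Gamma_k$ from a leaf to the root, so that $v_j$ has depth $n-j$. Let $z_1=x_1$ be the point of $A_{k,\sigma}$ on the ray of $v_1$. For $j<n$, let $x_{j+1}$ be the point of radius $R_{k,n-j}$ on the ray of the sibling of $v_j$; it is fixed, by \eqref{ray}. Let $z_{j+1}$ be the point where the geodesic from $z_j$ to $x_{j+1}$ crosses the ray of $v_{j+1}$.

Write the radius of $z_j$ as $s_jR_{k,n-j}$. The formula for the length of an angle bisector gives $s_{j+1}=2s_j/(1+s_j)$, that is, $1-1/s_{j+1}=(1-1/s_j)/2$. Hence
$$\sigma\geq\log s_n\geq1-\frac1{s_n}=2^{1-n}(1-e^{-\sigma})\geq2^{-n}\sigma.$$
Now apply the second half of \eqref{final}, with $\log s_n$ in place of $\sigma$.
\end{proof}

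\subsection{$UCW$-hyperbolic spaces}

In this subsection, $X$ is a $UCW$-hyperbolic space with modulus $\eta$. We begin with a metric counterpart of the classical fact that the modulus of convexity of a normed space, divided by its argument, is nondecreasing.

\begin{proposition}\label{radius}
Let $0<r\leq R$ and $\rho>0$, and let $a,x,y\in X$ satisfy $d(x,a)\leq r$, $d(y,a)\leq r$ and $d(x,y)\geq\rho$. Then
$$d\left(\frac{x+y}2,a\right)\leq r-R\eta\left(R,\frac\rho R\right).$$
\end{proposition}

\begin{proof}
For $r=R$ this is the definition, so let $r<R$. Put $m:=\frac{x+y}2$ and $s:=d(m,a)$.

Assume first that $s>0$. Put $\theta:=s/(R-r+s)\in(0,1)$, so $(1-\theta)s+\theta r=\theta R$. By $(W1)$, the points $(1-\theta)m+\theta x$ and $(1-\theta)m+\theta y$ are within $\theta R$ of $a$. By the uniqueness of geodesics, their midpoint is $m$ and their distance is at least $\theta\rho$. Hence
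$$s\leq\theta R\left(1-\eta\left(\theta R,\frac\rho R\right)\right)\leq\theta R-\theta R\eta\left(R,\frac\rho R\right).$$
Since $\theta R-s=\theta(r-s)$, dividing by $\theta$ gives the result.

If $s=0$, apply this with $a$ replaced by the point at a small distance $\kappa>0$ from $m$ on the geodesic to $x$, and with $r$ replaced by $r+\kappa$.
\end{proof}

With this, the argument of \cite[Proposition 2.4]{Sip25} gives a two-point estimate which is better by two powers of the tolerance.

\begin{proposition}\label{two}
Let $0<\rho\leq R$ and put $h:=\frac R2\eta(R,\frac\rho R)$. Let $U:X\to X$ be nonexpansive, let $x,y\in F_h(U)$ satisfy $d(x,y)\leq R/2$, and let $z=(1-t)x+ty$. Then $d(z,Uz)\leq\rho$.
\end{proposition}

\begin{proof}
Put $\ell:=d(x,y)$, $r_1:=t\ell+h$ and $r_2:=(1-t)\ell+h$, so $r_1,r_2\in(0,R]$. Both $z$ and $Uz$ are within $r_1$ of $x$ and within $r_2$ of $y$. If $d(z,Uz)>\rho$, then, by Proposition~\ref{radius}, their midpoint is within $r_1-2h$ of $x$ and within $r_2-2h$ of $y$. Then $\ell\leq r_1+r_2-4h=\ell-2h$, which is impossible.
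\end{proof}

We apply this to a resolvent, in order to trade accuracy in position for a smaller displacement. The trade is in the spirit of the Br\o ndsted--Rockafellar property of enlargements of monotone operators \cite{BurSva99}.

\begin{theorem}\label{ucw}
Assume that $X$ is complete. Let $k\geq1$ and $0<\eps\leq b$, and put
$$s:=\frac\eps{16kb},\qquad\delta:=\frac\eps2\left(\frac{\eta(4b,s)}{2s}\right)^k.$$
If $T:X\to X$ is nonexpansive and $A\se F_\delta(T)$ has diameter at most $b$, then $\co^k(A)\se F_\eps(T)$.
\end{theorem}

\begin{proof}
Put $R:=4b$, $\rho:=\eps/(4k)=sR$, $h:=\frac R2\eta(R,s)$ and $M:=\rho/h$, so $M^k\delta=\eps/2$. We show, by induction on $j\leq k$, that every point of $\co^j(A)$ is within $j\rho$ of a point of $F_{M^j\delta}(T)$. This is clear for $j=0$.

Let $j<k$ and $z=(1-t)x+ty$, with $x,y\in\co^j(A)$. Choose $x',y'\in F_{M^j\delta}(T)$ within $j\rho$ of $x$ and $y$, respectively, and put $z':=(1-t)x'+ty'$. Then $d(x',y')\leq b+2j\rho\leq R/2$ and, by $(W4)$, $d(z,z')\leq j\rho$.

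Put $\lambda:=h/(M^j\delta)$. By Proposition~\ref{res}, $J_\lambda$ is nonexpansive and $x',y'\in F_h(J_\lambda)$. By Proposition~\ref{two}, the point $w:=J_\lambda z'$ satisfies $d(z',w)\leq\rho$. Thus $d(z,w)\leq(j+1)\rho$ and
$$d(w,Tw)=\frac{d(z',w)}\lambda\leq M^{j+1}\delta,$$
which completes the induction. By \eqref{lip}, every $z\in\co^k(A)$ has $d(z,Tz)\leq M^k\delta+2k\rho=\eps$.
\end{proof}

If $\eta(r,s)=cs^p$, then $\delta/b$ is a constant multiple of $(\eps/b)^{k(p-1)+1}$, the constant depending on $c$, $p$ and $k$. For $p=2$, this exponent is optimal, by Theorem~\ref{lower}.

\section{Convex hulls}\label{sec:hulls}

\subsection{CAT(0) spaces}

Since the constant in Theorem~\ref{lower} does not depend on $k$, no estimate survives the passage to the whole convex hull.

\begin{corollary}
For the mapping $T$ of Theorem~\ref{lower}, there is a point which is not fixed and which belongs to $\co(F_\delta(T))$ for every $\delta>0$.
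\end{corollary}

\begin{proof}
Take $\sigma:=1/(2e)$. By \eqref{final}, $z_\sigma$ is not fixed and belongs to $\co^k(F_{2^{-k-1}}(T))$ for every $k\geq1$.
\end{proof}

If the mapping is allowed to vary, the failure occurs already for three points. Here we use a theorem of Lytchak \cite[Theorem 1.1]{Lyt26}, which refines an example of Goodwin \cite{Goo26}: there are an unbounded complete CAT(1) graph $Y$ and points $y_1,y_2,y_3\in Y$ such that, in the Euclidean cone over $Y$, the convex hull of $A:=\{(1,y_1),(1,y_2),(1,y_3)\}$ contains a closed ball of some radius $r_*>0$ around the tip.

\begin{proposition}
Let $X$ be the closed unit ball around the tip of this cone. For every $\delta>0$, there is a nonexpansive $T:X\to X$ such that $A\se F_\delta(T)$ and $T$ moves some point of $\co(A)$ by $r_*$.
\end{proposition}

\begin{proof}
For $\kappa\in(0,1)$, put $\varphi(y):=\max(0,1-\kappa-\frac\kappa2d_Y(y,y_1))$ and $T(r,y):=(\varphi(y)r,y)$. Consider points $(r,y)$ and $(r',y')$ at distance $D$, with $r'\leq r$, and put $\theta:=d_Y(y,y')$. If $\theta\geq\pi$, then $D=r+r'$, and the images are at distance at most $D$. If $\theta<\pi$, then $D\geq2r'\sin(\theta/2)\geq r'\theta/2$, so the images are at distance at most
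$$\varphi(y)D+|\varphi(y)-\varphi(y')|r'\leq(1-\kappa)D+\frac\kappa2\theta r'\leq D.$$
Thus $T$ is nonexpansive. For small $\kappa$, we have $A\se F_\delta(T)$. As $Y$ is unbounded, there is a $y$ with $\varphi(y)=0$, and $T$ sends $(r_*,y)\in\co(A)$ to the tip.
\end{proof}

\subsection{Banach spaces}

In a uniformly convex Banach space $X$, on the other hand, logarithmically many rounds almost exhaust the convex hull. Indeed, by Pisier's theorem \cite{Pis73}, $X$ has nontrivial type: there are $q>1$ and $K\geq1$ such that
$$\mathbb E\Big\|\sum_jZ_j\Big\|^q\leq K^q\sum_j\mathbb E\|Z_j\|^q$$
for all finite families of independent, centred, finitely-valued random variables $Z_j$ in $X$. We use this as in \cite[Theorem 1.1]{Bru81}, through Maurey's sampling argument.

\begin{theorem}\label{banach}
Let $X$ be a uniformly convex Banach space with modulus $\eta:(0,2]\to(0,1]$, and let $q$ and $K$ be as above. Let $C\se X$ be closed and convex, of diameter at most $b$, and let $T:C\to C$ be nonexpansive. For $0<\eps\leq b$, put
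$$k:=\left\lceil\frac q{q-1}\log_2\frac{4Kb}\eps\right\rceil,\qquad s:=\frac\eps{32kb},\qquad\delta:=\frac\eps4\left(\frac{\eta(s)}{2s}\right)^k.$$
Then $\co(F_\delta(T))\se F_\eps(T)$. In particular, if $\eta$ is of power type, then this inclusion holds for
$$\delta=b\exp\left(-L\log^2\frac{2b}\eps\right),$$
where $L$ depends only on $X$.
\end{theorem}

\begin{proof}
Let $z=\sum_it_ix_i$ be a convex combination of points of $F_\delta(T)$. Let $z'$ be the average of $2^k$ independent random points, each equal to $x_i$ with probability $t_i$. Each of them has mean $z$ and lies within $b$ of it, so
$$\left(\mathbb E\|z'-z\|^q\right)^{1/q}\leq Kb\,2^{-k(1-1/q)}\leq\frac\eps4.$$
Fix an outcome with $\|z'-z\|\leq\eps/4$. An average of $2^k$ points is obtained by $k$ rounds of midpoints, so $z'\in\co^k(F_\delta(T))$. Theorem~\ref{ucw}, applied to $C$ and $\eps/2$, gives $\|z'-Tz'\|\leq\eps/2$. By \eqref{lip}, $\|z-Tz\|\leq\eps$.

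For the last assertion, note that $k$ and $\log(1/s)$ are both bounded by constant multiples of $\log(2b/\eps)$.
\end{proof}

\section{Ces\`aro means}\label{sec:cesaro}

For a nonexpansive self-mapping $T$ of a bounded closed convex subset of a uniformly convex Banach space, put $S_nx:=\frac1n\sum_{j<n}T^jx$. Bruck \cite{Bru81} proved that $\|S_nx-TS_nx\|\to0$ uniformly in $x$. Freund and Kohlenbach \cite[Theorem 9]{FreKoh22} extracted a rate from his proof; it rests on the iteration of two-point estimates described in Section~\ref{sec:prelim}. We obtain a quasi-polynomial rate by viewing pieces of the orbit as approximate fixed points in a power of the space. The result applies, in particular, to all $L^p$ spaces with $1<p<\infty$.

\begin{theorem}
Let $X$ be a Banach space with a modulus of uniform convexity of power type. There is an $L'>0$, depending only on $X$, with the following property. If $C\se X$ is closed and convex, of diameter at most $b$, $T:C\to C$ is nonexpansive, $x\in C$ and $0<\eps\leq b$, then
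$$\|S_nx-TS_nx\|\leq\eps\qquad\text{for all }n\geq\exp\left(L'\log^2\frac{2b}\eps\right).$$
\end{theorem}

\begin{proof}
By a theorem of Figiel (see \cite[Theorem 1.e.9]{LinTza79}), the space $\ell^2(X)$ also has a modulus of power type. Let $L$ be its constant from Theorem~\ref{banach}, and put
$$\tau:=\frac\eps{3b},\qquad N:=\left\lceil\exp\left(2L\log^2\frac2\tau\right)\right\rceil.$$
The set $C^N\se\ell^2(X)$ is closed and convex, of diameter at most $b\sqrt N$. On it, consider the nonexpansive mapping
$$U(y_0,\ldots,y_{N-1}):=(Ty_{N-1},Ty_0,\ldots,Ty_{N-2}).$$
For each $j\in\N$, the point $\mathbf x_j:=(T^jx,\ldots,T^{j+N-1}x)$ differs from $U\mathbf x_j$ only in its first coordinate, so
$$\|\mathbf x_j-U\mathbf x_j\|\leq b\leq b\sqrt N\exp\left(-L\log^2\frac2\tau\right).$$
By Theorem~\ref{banach}, $U$ moves the average of $\mathbf x_0,\ldots,\mathbf x_{n-1}$ by at most $\tau b\sqrt N$. This average is $(m_0,\ldots,m_{N-1})$, where $m_i:=S_nT^ix$. Hence there is an $i$ with $\|m_i-Tm_{i-1}\|\leq\tau b$, the indices being taken modulo $N$.

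For $0\leq l<N-1$, we have $\|m_{l+1}-m_l\|=\|T^{l+n}x-T^lx\|/n\leq b/n$. Thus both $m_i$ and $m_{i-1}$ are within $Nb/n$ of $m_0=S_nx$, and, for $n\geq N/\tau$,
$$\|S_nx-TS_nx\|\leq\tau b+\frac{2Nb}n\leq\eps.$$
Finally, $\log(N/\tau)$ is bounded by a constant multiple of $\log^2(2b/\eps)$.
\end{proof}

Two questions remain open. We do not know whether the exponent $1/(k(p-1)+1)$ given by Theorem~\ref{ucw} is optimal when $p>2$ and $k\geq2$. Nor do we know whether, for $L^p$ spaces, the quasi-polynomial bounds of the last two sections can be made polynomial, as they are for Hilbert spaces.

\end{document}
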